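\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amsfonts}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{result}{Result}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\def\xb{{\bf x}}
\def\mb{{\bf m}}
\def\Tb{{\bf T}}
\def\E{{\rm E}}
\def\V{{\rm V}}
\def\betab{\boldsymbol{\beta}}
\def\gammab{\boldsymbol{\gamma}}
\def\lambdab{\boldsymbol{\lambda}}
\def\deltab{\boldsymbol{\delta}}
\def\Deltab{\boldsymbol{\Delta}}

\title{A Short Proof of Linearization and Double Robustness\\
for Calibrated Nonresponse Weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Unit nonresponse is often treated by fitting a logistic response model through
calibration equations and dividing the design weights by the fitted
probabilities. The main theorem of Hasler (2024) says that the resulting
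estimator of a mean is within $O_p(n^{-1})$ of an unbiased linearized estimator,
for calibration at the sample level and at the population level. This note does
three things: 1) it proves the theorem at both levels at once from an exact
identity for the error, with no expansion of the estimated parameter, 2) it
obtains double robustness from the same identity in a few lines, and 3) it
removes the two assumptions originally placed on the estimated parameter. Two
conditions that the original proofs use without listing are made explicit, and
examples show that neither can simply be dropped.
\end{abstract}

% ----------------------------------------------------------------
\section{Introduction}
% ----------------------------------------------------------------

The Horvitz--Thompson (HT) estimator of a total \citep{ht52} cannot be computed
when some sampled units fail to respond. A common remedy is to fit a model for
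the response probabilities and to divide the design weight of each respondent by
its fitted probability. This gives a \emph{nonresponse weighting adjusted} (NWA)
estimator. The model may be fitted by maximum likelihood, a case analyzed by
\citet{kk07}, or by calibration, an idea that goes back to \citet{f91}. For
calibration, \citet{kr12} give asymptotic theory at the sample level and
\citet{kl12} discuss double robustness.

\citet{h24} treats calibration at the sample level and at the population level
in one framework. The main theorem of that paper, its Results 1 and 2,
linearizes the NWA estimator of the mean with an error $O_p(n^{-1})$. The proof
expands the estimator in the model parameter and then substitutes a linear
expansion of the estimated parameter. This second expansion is an assumption.
Its remainder is $o_p(n^{-1/2})$, so the substitution by itself gives only an
error $o_p(n^{-1/2})$. To reach $O_p(n^{-1})$ on this route, one must first
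prove a sharper expansion of the parameter, as \citet{ds92} do for the Lagrange
multiplier under full response.

Our proof needs only the distance from the estimated parameter to the true one.
By the calibration equation, the linearization error is \emph{exactly}
\[
  \sum_{i\in U}(\widehat w_i-w_i)\,e_i,
\]
where $\widehat w_i$ and $w_i$ are the fitted and true weights and the $e_i$ are
regression residuals. The normal equations make this sum $O_p(1)$ as soon as the
parameter error is $O_p(n^{-1/2})$, and that rate follows from evaluating one
convex function on one sphere. The two levels of calibration need no separate
treatment. Double robustness needs neither variance decompositions nor a
comparison of the two linearized estimators.

The ingredients are known. Replacing the study variable by a residual is
standard in calibration; for nonresponse see \citet{k06} and \citet{kl15}. The
convex function is, up to recentering and survey weights, the calibration loss
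studied by \citet[Proposition 1]{t20a}. \citet{t20b} uses weighted residuals to
cancel the first-order effect of a calibrated propensity score, for independent
observations. Locating a convex minimizer from values on a sphere is a familiar
device \citep{hp93}, and so is the use of random signs in Lemma~\ref{lem:moment}
\citep{k85}. What we contribute is their arrangement into a short and complete
proof of the $O_p(n^{-1})$ statement.

Sections~\ref{sec:framework} and~\ref{sec:estimation} fix the notation.
Section~\ref{sec:asym1} states the linearization, Section~\ref{sec:asym2} double
robustness, and Section~\ref{sec:existence} the existence of a solution.
Section~\ref{sec:discussion} concludes. Appendix~\ref{app:proofs} proves all the
results. Appendix~\ref{app:assumptions}, which those proofs do not use, compares
our assumptions with the printed ones. Assumptions and Results 1--4 are numbered
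as in the arXiv text of \citet{h24}.

% ----------------------------------------------------------------
\section{Framework}\label{sec:framework}
% ----------------------------------------------------------------

Each unit $i$ of a population $U=\{1,\dots,N\}$ has a value $y_i$ and an
auxiliary vector $\xb_i$ of fixed dimension, whose first entry is 1. Sums with
no stated range run over $U$, and $\|\cdot\|$ is the Euclidean norm. The target
is $Y=\sum y_i$.

A sample $S$ of size $n$ is drawn by a non-informative design with inclusion
probabilities $\pi_i>0$ and $\pi_{ij}$. The respondents form a subset $S_r$ of
$S$. Let $a_i$ and $r_i$ be the indicators of $i\in S$ and $i\in S_r$. Given
$S$, a sampled unit $i$ responds with probability $p_i$. We write $\E_q$ for
expectation given $S$, and put
\[
  q_i=1-p_i,\qquad d_i=\frac{a_i}{\pi_i},\qquad w_i=\frac{d_ir_i}{p_i}.
\]
Thus $\E(d_i)=1$ and $\E_q(w_i)=d_i$. We refer to the following conditions on
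the response mechanism.
\begin{itemize}
\item[(R1)] Given $S$, the $r_i$ are independent.
\item[(R2)] $p_i>c$ for all $i$ and some constant $c>0$.
\item[(R3)] $p_i=f(\xb_i;\lambdab^0)$ for some $\lambdab^0$, where
  $f(\xb;\lambdab)=\{1+\exp(-\xb^\top\lambdab)\}^{-1}$.
\end{itemize}

% ----------------------------------------------------------------
\section{Estimation}\label{sec:estimation}
% ----------------------------------------------------------------

Set $b_i=d_i$ for calibration at the sample level and $b_i=1$ for calibration at
the population level. In either case, $\widehat\lambdab$ solves
\begin{equation}\label{eq:cal}
  \sum\widehat w_i\xb_i=\sum b_i\xb_i,\qquad\text{where}\quad
  \widehat w_i=\frac{d_ir_i}{\widehat p_i},\quad
  \widehat p_i=f(\xb_i;\widehat\lambdab).
\end{equation}
The NWA estimator is $\widehat Y=\sum\widehat w_iy_i$, written
$\widehat Y^{cal,S}$ or $\widehat Y^{cal,U}$ when the level matters. It may be
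given any value when \eqref{eq:cal} has no solution. When there is a solution,
every vector $\gammab$, random or not, satisfies
\begin{equation}\label{eq:identity}
  \widehat Y=\sum b_i\xb_i^\top\gammab
            +\sum\widehat w_i\,(y_i-\xb_i^\top\gammab).
\end{equation}
Both the linearization and double robustness will be read from this identity.

% ----------------------------------------------------------------
\section{Asymptotics I: Linearization}\label{sec:asym1}
% ----------------------------------------------------------------

\subsection{Theoretical Framework}

We let $N\to\infty$ along a sequence of populations and designs, as in
\citet{if82}. The design conditions are as follows.
\begin{itemize}
\item[(D1)] $n/N\to\pi^*\in(0,1)$.
\item[(D2)] $\pi_i>\lambda_1$ for all $i$ and some constant $\lambda_1>0$.
\item[(D4)] $\max_{i\ne j}|\pi_{ij}-\pi_i\pi_j|=O(n^{-1})$.
\end{itemize}
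The original condition (D3), a positive lower bound on the $\pi_{ij}$, is not
needed. In the conditions on the populations, $v_i$ stands for any fixed entry
of $\xb_i\xb_i^\top$ or of $\xb_iy_i$. This includes $y_i$ and the entries of
$\xb_i$.
\begin{itemize}
\item[(P1)] $\sum y_i^2=O(N)$.
\item[(P2)] $\sum\|\xb_i\|^2=O(N)$ and $(\Tb_p/N)^{-1}=O(1)$, where
  $\Tb_p=\sum q_i\xb_i\xb_i^\top$.
\item[(P3)] $\sum(d_i-1)g_iv_i=O_p(N^{1/2})$ for $g_i\equiv1$ and for $g_i=q_i$.
\item[(P4)] $\sum(w_i-d_i)g_iv_i=O_p(N^{1/2})$ for any nonrandom factors
  $g_i\in[-1,1]$, which may depend on $N$.
\end{itemize}

\begin{remark}\label{rem:assumptions}
As printed in \citet{h24}, (P1) bounds the population means of $y_i^2$, $y_i^4$,
$\xb_i$, $\xb_iy_i$ and $\xb_i\xb_i^\top y_i$, and (P2) requires
$N^{-1}\sum\xb_i\xb_i^\top$ to have an invertible limit. The printed (P3) and
(P4) have $g_i\equiv1$ and also cover $\xb_i\xb_i^\top y_i$. Our conditions ask
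for no more than these, except at two points where we state what the original
proofs use.
\begin{enumerate}
\item[(i)] The bound $(\Tb_p/N)^{-1}=O(1)$ is treated in that paper as part of
  the content of (P2); see the proof of its Lemma 3. The theorem can fail
  without it (Example~\ref{ex:inverse}).
\item[(ii)] The original proof applies (P3) and (P4) with extra factors, namely
  $q_i$ in its term $A_N$ and data-dependent factors in its term $B_N$. Under
  (R1), which that paper lists among its assumptions on the response mechanism,
  our factors cost nothing: (P3) and (P4) follow from the printed assumptions
  (Lemma~\ref{lem:factors}). With neither (R1) nor the factors, the theorem is
  false (Example~\ref{ex:factors}).
\end{enumerate}
The original assumptions (P5) and (P6), which concern $\widehat\lambdab$, are
not made here. They become conclusions in Section~\ref{sec:existence}.
\end{remark}

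\subsection{Calibration at the Sample Level}

\begin{result}\label{res:S}
Under (D1), (R3) and (P1)--(P4),
$N^{-1}\widehat Y^{cal,S}=N^{-1}\widehat Y^{cal,S}_l+O_p(n^{-1})$, where
\begin{align*}
  \widehat Y^{cal,S}_l&=\sum_{i\in S}\frac1{\pi_i}
     \Big\{\xb_i^\top\gammab_S+\frac{r_i}{p_i}(y_i-\xb_i^\top\gammab_S)\Big\},\\
  \gammab_S&=\Big(\sum_{i\in S}\frac{q_i}{\pi_i}\xb_i\xb_i^\top\Big)^{-1}
             \sum_{i\in S}\frac{q_i}{\pi_i}\xb_iy_i .
\end{align*}
\end{result}

\subsection{Calibration at the Population Level}

\begin{result}\label{res:U}
Under (D1), (R3) and (P1)--(P4),
$N^{-1}\widehat Y^{cal,U}=N^{-1}\widehat Y^{cal,U}_l+O_p(n^{-1})$, where
\[
  \widehat Y^{cal,U}_l=\sum_{i\in U}\Big\{\xb_i^\top\gammab_U
     +\frac{a_ir_i}{\pi_ip_i}(y_i-\xb_i^\top\gammab_U)\Big\},\qquad
  \gammab_U=\Tb_p^{-1}\sum_{i\in U}q_i\xb_iy_i .
\]
\end{result}

\begin{remark}
The two results are one statement. Let $\gammab$ be $\gammab_S$ or $\gammab_U$,
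with the Moore--Penrose inverse if the matrix is singular. Put
$e_i=y_i-\xb_i^\top\gammab$ and $\Deltab=\sum(b_i-w_i)\xb_i$. At either level,
the normal equations $\sum b_iq_i\xb_ie_i=0$ hold and
\begin{equation}\label{eq:lin}
  \widehat Y_l=\sum b_i\xb_i^\top\gammab+\sum w_ie_i
              =\sum w_iy_i+\Deltab^\top\gammab .
\end{equation}
The last form shows that $\widehat Y_l$ is unbiased. At the sample level,
$\gammab$ is a function of $S$ and $\E_q(\Deltab)=0$. At the population level,
$\gammab$ is nonrandom and $\E(\Deltab)=0$.
\end{remark}

% ----------------------------------------------------------------
\section{Asymptotics II: Double Robustness}\label{sec:asym2}
% ----------------------------------------------------------------

The NWA estimators are consistent if either the response model or a linear
superpopulation model is right. The latter model is
$\xi:\ y_i=\xb_i^\top\betab+\varepsilon_i$, with uncorrelated errors of mean 0
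and variance $\sigma^2<\infty$. It is used with two further conditions.
\begin{itemize}
\item[(R4)] The data are missing at random. With the non-informative design,
  this means that, for given $\xb_1,\dots,\xb_N$, the pair $(S,S_r)$ is
  independent of the errors.
\item[(R5)] Equation~\eqref{eq:cal} has a solution, and $\widehat p_i>c_1$ for
  all $i\in S$ and some constant $c_1>0$.
\end{itemize}

\begin{result}\label{res:xi}
Assume $\xi$, (D1), (D2), (D4), (R4) and (R5), and let $\mathbb P$ be the joint
law of the errors, the sample and the responses. Then
$(\widehat Y^{cal,U}-Y)/N=o_{\mathbb P}(1)$. The same holds for
$\widehat Y^{cal,S}$ if and only if
$N^{-1}\sum(d_i-1)\xb_i^\top\betab=o_{\mathbb P}(1)$, which is the case whenever
$\sum\|\xb_i\|^2=O(N)$.
\end{result}

The condition at the sample level says that the HT estimator of the mean of
$\xb_i^\top\betab$ is consistent. It is absent from the original statement,
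whose proof omits the sampling variance of that estimator. As the result shows,
it is necessary.

\begin{result}\label{res:resp}
Under (D1), (R3) and (P1)--(P4), $(\widehat Y-Y)/N=O_p(n^{-1/2})$ at both
levels. In particular, both estimators are consistent.
\end{result}

% ----------------------------------------------------------------
\section{Existence of a Solution and Size of the Weights}\label{sec:existence}
% ----------------------------------------------------------------

In a given sample, \eqref{eq:cal} may have no solution or may produce extreme
weights. The proof of the linearization also controls both problems in large
samples.

\begin{result}\label{res:exist}
Under (D1), (R2), (R3) and (P1)--(P4), equation~\eqref{eq:cal} has exactly one
solution with probability tending to 1. Moreover,
\[
  \max_{i\in U}\exp(-\xb_i^\top\widehat\lambdab)=O_p(1),\qquad
  \widehat\lambdab-\lambdab^0
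    =-\Big(\sum b_iq_i\xb_i\xb_i^\top\Big)^{-1}\Deltab+O_p(n^{-1}).
\]
\end{result}

The first relation is the original assumption (P5), uniformly in $i$. The
second, with the weaker remainder $o_p(n^{-1/2})$, is the original assumption
(P6). Results~\ref{res:S}--\ref{res:resp} do not use that expansion.

% ----------------------------------------------------------------
\section{Discussion}\label{sec:discussion}
% ----------------------------------------------------------------

Identity~\eqref{eq:identity} accounts for both kinds of result. With the
weighted least squares coefficient in place of $\gammab$ it gives the
linearization, and with $\betab$ it gives consistency under $\xi$. It also
explains the regression weights $1-p_i$. A small change of parameter changes
$w_i$ by a linear form in $q_iw_i\xb_i$, so these are the directions to which
the residuals must be orthogonal.

We do not claim the gain in efficiency over the true response probabilities that
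\citet{h24} discusses in a remark. It is not a consequence of the linearization.
For instance, let the $\pi_i$ be equal, $\lambdab^0=(0,\log2)^\top$ and
$\xb_i=(1,z_i)^\top$, and let $(z_i,y_i)$ take the values $(0,1)$, $(1,-4)$,
$(2,4)$ equally often. Then $\sum(q_i/p_i)\xb_iy_i=0$ but $\gammab_U\ne0$. Under
(R1), the nonresponse variance $\sum q_ie_i^2/(\pi_ip_i)$ of
$\widehat Y_l^{cal,U}$ therefore exceeds the value $\sum q_iy_i^2/(\pi_ip_i)$
obtained with the true probabilities.

\appendix
% ----------------------------------------------------------------
\section{Appendix: Proofs}\label{app:proofs}
% ----------------------------------------------------------------

Put $u_i=q_iw_i\ge0$ and $\phi(t)=\exp(t)-1-t\ge0$. For every real $t$, Taylor's
formula gives
\begin{equation}\label{eq:phi}
  t^2/2+t^3/6\le\phi(t)\le t^2\exp(|t|).
\end{equation}
Under (R3), $\exp(-\xb_i^\top\lambdab^0)=q_i/p_i$. The weight of unit $i$ at the
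parameter $\lambdab^0-\deltab$ is therefore
\begin{equation}\label{eq:weights}
  \frac{d_ir_i}{f(\xb_i;\lambdab^0-\deltab)}
     =w_i+u_i\{\exp(\xb_i^\top\deltab)-1\}.
\end{equation}
Two lemmas come first. One locates the solution, and the other supplies a moment
bound.

\begin{lemma}\label{lem:root}
Assume (R3). Suppose that the smallest eigenvalue $\kappa$ of
$\sum u_i\xb_i\xb_i^\top$ is positive, and that $\rho=3\|\Deltab\|/\kappa$
satisfies $\rho\sum u_i\|\xb_i\|^3\le\kappa$. Then \eqref{eq:cal} has exactly
one solution, and $\|\widehat\lambdab-\lambdab^0\|\le\rho$.
\end{lemma}

\begin{proof}
By \eqref{eq:weights}, $\lambdab^0-\deltab$ solves \eqref{eq:cal} if and only if
$\deltab$ is a stationary point of the strictly convex function
$F(\deltab)=\sum u_i\phi(\xb_i^\top\deltab)-\Deltab^\top\deltab$. If
$\Deltab=0$, that point is $0$. Otherwise, on the sphere $\|\deltab\|=\rho$,
\eqref{eq:phi} gives
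\[
  F(\deltab)\ge\kappa\rho^2/2-\kappa\rho^2/6-\kappa\rho^2/3=0=F(0).
\]
So the minimum of $F$ over the ball is attained at an interior point, which is
stationary.
\end{proof}

We use the Paley--Zygmund inequality: if $Z\ge0$, $0<\E(Z^2)<\infty$ and
$0<\theta<1$, then
\begin{equation}\label{eq:PZ}
  \Pr(Z\ge\theta\,\E Z)\ge(1-\theta)^2(\E Z)^2/\E(Z^2).
\end{equation}

\begin{lemma}\label{lem:moment}
Under (P4), $\sum u_i^2\|\xb_i\|^4=O_p(N)$.
\end{lemma}

\begin{proof}
Let $\zeta_i=(w_i-d_i)\|\xb_i\|^2$, so that $u_i\|\xb_i\|^2=r_i\zeta_i$. The
bound $\sum g_i\zeta_i=O_p(N^{1/2})$ from (P4) is uniform over signs $g_i=\pm1$,
because the signs may be chosen afresh for each $N$. Hence it also holds for
independent fair signs. Given the $\zeta_i$, such a signed sum has second moment
$\sum\zeta_i^2$ and fourth moment at most $3(\sum\zeta_i^2)^2$. By
\eqref{eq:PZ}, its square is at least $\sum\zeta_i^2/4$ with probability at
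least $3/16$. Thus $\sum\zeta_i^2=O_p(N)$.
\end{proof}

\begin{proof}[Proof of Results~\ref{res:S} and~\ref{res:U}]
By (P3) and (P4), for $g_i\equiv1$ and for $g_i=q_i$, the sums $\sum g_iv_i$,
$\sum b_ig_iv_i$ and $\sum w_ig_iv_i$ agree up to $O_p(N^{1/2})$. With (P1) and
(P2), this gives
\[
  \Deltab=O_p(N^{1/2}),\qquad\gammab=O_p(1),\qquad
  \kappa^{-1}=O_p(N^{-1}),\qquad\rho=O_p(N^{-1/2}).
\]
In particular $\sum e_i^2=O_p(N)$, so Lemma~\ref{lem:moment} and the
Cauchy--Schwarz inequality yield
\begin{equation}\label{eq:third}
  \sum u_i\|\xb_i\|^2\,(\|\xb_i\|+|e_i|)=O_p(N).
\end{equation}
Lemma~\ref{lem:root} thus applies with probability tending to 1. Put
$\widehat\deltab=\lambdab^0-\widehat\lambdab$ and
$t_i=\xb_i^\top\widehat\deltab$. Then $\|\widehat\deltab\|\le\rho$ and
$\max_i|t_i|\le\rho(\sum\|\xb_i\|^2)^{1/2}=O_p(1)$.

Subtract \eqref{eq:lin} from \eqref{eq:identity} and use \eqref{eq:weights}:
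\begin{equation}\label{eq:error}
  \widehat Y-\widehat Y_l=\sum(\widehat w_i-w_i)e_i
   =\widehat\deltab^\top\sum u_i\xb_ie_i+\sum u_i\phi(t_i)e_i .
\end{equation}
By the normal equations,
\[
  \sum u_i\xb_ie_i=\sum(w_i-b_i)\,q_i\,(\xb_iy_i-\xb_i\xb_i^\top\gammab)
                 =O_p(N^{1/2}),
\]
so the first term on the right of \eqref{eq:error} is $O_p(1)$. By
\eqref{eq:phi} and \eqref{eq:third}, the second is at most
\[
  \rho^2\exp(\max_i|t_i|)\sum u_i\|\xb_i\|^2|e_i|=O_p(1)
\]
in absolute value. Hence $(\widehat Y-\widehat Y_l)/N=O_p(N^{-1})=O_p(n^{-1})$.
\end{proof}

\begin{proof}[Proof of Result~\ref{res:xi}]
Taking $\gammab=\betab$ in \eqref{eq:identity} gives
\[
  \widehat Y-Y=\sum(b_i-1)\xb_i^\top\betab+\sum(\widehat w_i-1)\varepsilon_i .
\]
The weights are functions of $(S,S_r)$ and satisfy
$|\widehat w_i-1|\le(\lambda_1c_1)^{-1}$. By (R4), the last sum has mean square
at most $N\sigma^2(\lambda_1c_1)^{-2}$, so it is $o_{\mathbb P}(N)$. The first
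sum vanishes at the population level, and at the sample level it is the sum in
the statement. For the final claim, (D1), (D2) and (D4) give, for nonrandom
$z_i$,
\begin{equation}\label{eq:design}
  \E\Big\{\sum(d_i-1)z_i\Big\}^2
  \le\Big(\frac1{\lambda_1}
     +\frac{N\max_{i\ne j}|\pi_{ij}-\pi_i\pi_j|}{\lambda_1^2}\Big)\sum z_i^2
  =O\Big(\sum z_i^2\Big).
\end{equation}
Apply this to $z_i=\xb_i^\top\betab$.
\end{proof}

\begin{proof}[Proof of Result~\ref{res:resp}]
By \eqref{eq:lin}, (P3) and (P4),
$\widehat Y_l-Y=\sum(w_i-1)y_i+\Deltab^\top\gammab=O_p(N^{1/2})$. We have shown
that $\widehat Y-\widehat Y_l=O_p(1)$.
\end{proof}

\begin{proof}[Proof of Result~\ref{res:exist}]
Existence and uniqueness were obtained above, and
$\exp(-\xb_i^\top\widehat\lambdab)=(q_i/p_i)\exp(t_i)\le c^{-1}\exp(\max_j|t_j|)$.
By \eqref{eq:weights}, \eqref{eq:phi} and \eqref{eq:third}, the calibration
equation reads
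\[
  \Big(\sum u_i\xb_i\xb_i^\top\Big)\widehat\deltab
    =\Deltab-\sum u_i\phi(t_i)\xb_i=\Deltab+O_p(1).
\]
Replacing $u_i$ by $b_iq_i$ changes the left side by $O_p(1)$. The resulting
matrix has an inverse of order $O_p(N^{-1})$, which gives the expansion.
\end{proof}

% ----------------------------------------------------------------
\section{Appendix: Comparison with the Printed Assumptions}\label{app:assumptions}
% ----------------------------------------------------------------

This appendix serves only to justify Remark~\ref{rem:assumptions}. We first show
that the factors $g_i$ are no restriction when units respond independently.

\begin{lemma}\label{lem:factors}
Assume (D1), (D2), (D4), (R1)--(R3) and $\sum y_i^4=O(N)$. If (P3) and (P4) hold
for $g_i\equiv1$, then they hold as stated in Section~\ref{sec:asym1}.
\end{lemma}

If $\sum\|\xb_i\|^4=O(N)$, this is just Chebyshev's inequality. The following
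argument avoids that moment condition.

\begin{proof}
Let $h_i=d_i\|\xb_i\|^2/p_i$ and $W=\sum h_i(r_i-p_i)$. By hypothesis,
$W=O_p(N^{1/2})$. For $s\ge0$, the function $\psi(s)=\phi(-s)$ increases and
satisfies $\psi(2s)\le4\psi(s)$ and $\psi(s)\ge\min(s,s^2)/3$. Define
$\tau=\tau(S)>0$ by $\sum q_i\psi(h_i/\tau)=1$.

For $i\in S$, the function $s\mapsto\log\E_q\exp\{s(r_i-p_i)\}$ and its
derivative vanish at 0, and its second derivative is
$p_iq_i\exp(-s)/\{p_i+q_i\exp(-s)\}^2$. Since $\psi''(s)=\exp(-s)$, the function
lies between $cq_i\psi(s)$ and $q_i\psi(s)/c$ for $s\ge0$. By (R1),
\[
  \E_q\exp(W/\tau)\ge\exp(c),\qquad\E_q\exp(2W/\tau)\le\exp(4/c).
\]
By \eqref{eq:PZ}, $\Pr(W\ge c\tau/2\mid S)$ is at least a positive constant that
depends only on $c$. Hence $\tau=O_p(N^{1/2})$. The definition of $\tau$ gives
$\sum_{h_i\le\tau}q_ih_i^2\le3\tau^2$ and $\sum_{h_i>\tau}q_ih_i\le3\tau$.
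Splitting the units in this way, we get, for nonrandom $|g_i|\le1$,
\begin{equation}\label{eq:split}
  \E_q\Big|\sum g_ih_i(r_i-p_i)\Big|\le(\sqrt3+6)\tau,\qquad
  \sum q_i^2h_i^2\le12\tau^2 .
\end{equation}

Since $|v_i|\le\|\xb_i\|^2+y_i^2$, it suffices to prove (P4) with
$\|\xb_i\|^2$ and with $y_i^2$ in place of $v_i$. The first case follows from
\eqref{eq:split}. In the second, the sum has mean square at most
$\sum y_i^4/(\lambda_1c)=O(N)$.

For (P3), let $A=\sum q_i^2\|\xb_i\|^4$ and $Z=\sum a_iq_i^2\|\xb_i\|^4$. By
\eqref{eq:split}, $Z=O_p(N)$. As $Z\le A$ and $\E Z\ge\lambda_1A$,
\eqref{eq:PZ} gives $\Pr(Z\ge\lambda_1A/2)\ge\lambda_1^2/4$. Hence $A=O(N)$ and
$\sum q_i^2v_i^2=O(N)$. Now apply \eqref{eq:design} to $z_i=q_iv_i$.
\end{proof}

Both examples below satisfy (D1)--(D4), (R2), (R3) and the printed (P1)--(P6).
In both, $\xb_i=(1,z_i)^\top$.

\begin{example}[neither independence nor factors]\label{ex:factors}
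Let $(z_i,y_i)$ run periodically through $\{0,1,2,3\}\times\{-1,1\}$, let
$\lambdab^0=(0,\log2)^\top$, and draw a simple random sample of size
$\lfloor N/2\rfloor$. Let $k(0),\dots,k(3)$ be $0.01,-0.03,0.03,-0.01$. Draw a
fair sign $\omega$ independently of $S$. Given $(S,\omega)$, let sampled units
respond independently with probabilities $p_i\{1+\omega k(z_i)y_i\}$. For any
function $\ell$,
\[
  \sum(w_i-d_i)\ell(z_i,y_i)=\omega\sum k(z_i)y_i\,\ell(z_i,y_i)+O_p(N^{1/2}).
\]
The sum on the right is $O(1)$ if $\ell$ depends only on $z$, or if $\ell$ is
$y$ times a polynomial in $z$ of degree at most 2. So the printed (P1)--(P4)
hold. The conclusions of Result~\ref{res:exist} hold too, because their proof
involves only functions of $z$ and \eqref{eq:third} is trivial here. This gives
(P5) and (P6).

However, $\sum u_i\xb_ie_i=\omega N\mb+O_p(N^{1/2})$ with
$\mb=\frac14\sum_{z=0}^3k(z)(1+2^z)^{-1}(1,z)^\top$, whose first entry is
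$-1/36000$. By \eqref{eq:error}, at both levels,
\[
  \widehat Y-\widehat Y_l=\omega\,\mb^\top(\Tb_p/N)^{-1}\Deltab+O_p(1).
\]
Given $(S,\omega)$, the leading term is a sum of independent, uniformly bounded
variables. Its variance is of exact order $N$ with probability tending to 1. By
the central limit theorem it is not $o_p(N^{1/2})$, so the conclusions of
Results~\ref{res:S} and~\ref{res:U} fail.
\end{example}

\begin{example}[no bound on $(\Tb_p/N)^{-1}$]\label{ex:inverse}
Let $B$ be the set of primes in $U$, of size $m\sim N/\log N$. Put $z_i=1$ on
$B$, $z_i=i^{1/4}$ on the perfect squares, and $z_i=0$ elsewhere. Put
$y_i=\pm(\log i)^{1/4}$ on $B$, with alternating signs, and $y_i=0$ elsewhere.
Let $\lambdab^0=(0,1)^\top$ and let (R1) hold. Sample units independently, the
squares with probability 1 and the others with probability $1/2$.

Then $\sum y_i^4=O(N)$ and $N^{-1}\sum\xb_i\xb_i^\top\to{\rm diag}(1,1/2)$. The
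sum of $q_i\|\xb_i\|^4$ over the squares is bounded, so the printed (P1)--(P4)
hold, the last two by Chebyshev's inequality. Here $\kappa^{-1}=O_p(m^{-1})$ and
$\sum u_i\|\xb_i\|^3=O(N)$. Lemma~\ref{lem:root} applies with
$\rho=O_p(N^{-1/2}\log N)$, and $\max_i|t_i|=o_p(1)$. The proof of
Result~\ref{res:exist} then gives (P5), and (P6) with remainder
$O_p(N^{-1}\log^3N)$.

At the population level, $\gammab_U=O\{m^{-1}(\log N)^{1/4}\}$, so
$\Deltab^\top\gammab_U=o_p(1)$. The $t_i$ take a common value $t$ on $B$.
Equation \eqref{eq:error} and the second coordinate of \eqref{eq:cal} give
\[
  \widehat Y-\widehat Y_l=\{\exp(t)-1\}\sum_{i\in B}u_iy_i+o_p(1),\qquad
  \exp(t)-1=\frac{\sum_{i\in B}(1-w_i)+O_p(1)}{\sum_{i\in B}u_i}.
\]
After division by $m^{-1/2}$ and by $m^{1/2}(\log N)^{1/4}$ respectively, each
factor of the product has a nondegenerate normal limit. Hence
$|\widehat Y-\widehat Y_l|\to\infty$ in probability, and the conclusion of
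Result~\ref{res:U} fails.
\end{example}

\end{document}
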